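\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\w}{\mathbf w}
\newcommand{\W}{\mathbf W}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\p}{\mathbf p}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Vf}{\mathcal V_{\mathrm f}}
\newcommand{\Vn}{\mathcal V_{\mathrm n}}

\title{A Golden-Ratio Law for the Noise Floor of Fixed Unbiased Codes in Non-Coherent Over-the-Air Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
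Non-coherent over-the-air decentralized gradient descent (NCOTA-DGD) lets wireless nodes mix their models without scheduling or channel state information, but its consensus estimate stays noisy even when all nodes agree. This paper determines how low this noise floor can be made by redesigning the code. We consider $d$-dimensional models in a Euclidean ball, frames of $Q=\beta d$ resource units with independent Rayleigh fading, any fixed deterministic encoder, and any decoder that is unbiased for all channel gains. We prove that the worst-case normalized standard deviation at consensus is at least a constant times $\beta^{-2}\varphi^{-\beta}+1/(\beta\,\snr)$, where $\varphi=(1+\sqrt5)/2$ and $\snr$ is the signal-to-noise ratio. For every $1<\theta<\varphi$ and $\beta\ge3$, we construct codes whose floor is of order $\bar\sigma=\theta^{-\beta}+1/(\beta\,\snr)$ or less, uniformly in $d$, and whose variance grows only quadratically with the disagreement. In contrast, the convex-hull codes of NCOTA-DGD cannot go below order $\beta^{-1/2}$ when $d\ge4$, whatever the codebook. The golden ratio comes from the upper bound theorem for polytopes. For smooth strongly convex problems with an interior optimum, on a connected reciprocal network with $\beta\,\snr\ge1$, the new codes give the same DGD recursion a mean squared error of $\mathcal O(1/k+\bar\sigma/\sqrt k)$ after $k$ iterations. For a fixed problem and SNR, the guarantee after $U$ resource units improves from $\mathcal O(U^{-1/2})$ to $\mathcal O(U^{-2/3})$.
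\end{abstract}

\section{Introduction}
In decentralized learning and estimation, $N$ wireless devices seek
\[
\w^*=\arg\min_{\w\in\R^d}\ \frac1N\sum_{i=1}^N f_i(\w),
\]
where $f_i$ is private to node $i$. In decentralized gradient descent (DGD) \cite{NO}, node $i$ keeps a state $\w_i$ and moves it along its negative local gradient and towards the states of the other nodes. Collecting those states one link at a time is slow in a dense network.

NCOTA-DGD, due to Michelusi \cite{Mic}, avoids this cost. Each node writes its state as a convex combination of fixed codewords and uses the weights as energy levels on the $Q$ resource units of a frame. Many nodes transmit at once. Since energies add in expectation, node $i$ obtains an unbiased estimate $\tilde{\mathbf d}_i$ of the \emph{disagreement signal} $\sum_j\Lambda_{ij}(\w_j-\w_i)$, where $\Lambda_{ij}$ are the unknown average channel gains. It then updates
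\begin{equation}\label{dgd}
\w_i\gets\Pi\big[\w_i+\gamma_k\tilde{\mathbf d}_i-\eta_k\mathbf g_i\big],
\end{equation}
where $\mathbf g_i$ is a stochastic gradient, $\gamma_k,\eta_k$ are stepsizes, and $\Pi$ is the projection onto a set $\mathcal W\ni\w^*$. For strongly convex problems, the mean squared error after $k$ iterations is $\mathcal O(1/\sqrt k)$ \cite[Theorem 4]{Mic}.

This guarantee is slower than the centralized $\mathcal O(1/k)$. When all nodes hold the same state, the disagreement signal is zero, yet fading and receiver noise keep perturbing its estimate. The stepsize $\gamma_k$ has to be small to average out this \emph{noise floor}, which slows down mixing. In \cite{Mic}, longer frames are filled by repetition and are found not to pay off, and the effect of the codebook on the variance is left open. This leads to our question: \emph{how low can the noise floor be, over all codes that keep the estimate unbiased?}

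\subsection{Novelty and Contributions}
We answer this question for states in a Euclidean ball and Rayleigh fading that is independent across resource units. As in the basic scheme of \cite{Mic}, the encoder is a fixed deterministic function of the current state, and the energy per frame is limited. The decoder may be any function of the received frame and of the receiver's own state that is unbiased for all gains. Let $\beta=Q/d$, and let $\sigma$ be the worst-case normalized standard deviation at consensus.
\begin{enumerate}
\item \underline{Limit of convex-hull codes}: For $d\ge4$, every code of the form used in \cite{Mic} has $\sigma^2\ge2(d-3)/Q$. At high SNR, the cross-polytope codebook already attains this within a factor $2+\mathcal O(1/d)$ (Lemma~\ref{hull}).
\item \underline{Lower bound for all codes}: Every unbiased code has $\sigma\ge\max\{\varphi^{-\beta}/(220\beta^2),\,1/(2\beta\,\snr)\}$, where $\varphi$ is the golden ratio (Theorem~\ref{conv}).
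\item \underline{Matching construction}: For each $1<\theta<\varphi$ and $\beta\ge3$, \emph{folding codes} achieve $\sigma=\mathcal O(\bar\sigma)$, where $\bar\sigma=\theta^{-\beta}+1/(\beta\,\snr)$ and the constant depends only on $\theta$ (Theorem~\ref{ach}). Hence the base $\varphi$ is exact, and the SNR term is tight up to a constant.
\item \underline{Faster convergence}: Under the strong convexity and network assumptions of \cite{Mic}, and for $\beta\,\snr\ge1$, recursion \eqref{dgd} with a folding code has error $\mathcal O(1/k+\bar\sigma/\sqrt k)$ (Theorem~\ref{rate}).
\end{enumerate}
In decibels, repetition lowers the floor due to fading by $3$ dB each time the frame is \emph{doubled}. The best codes lower it, asymptotically, by $20\log_{10}\varphi\approx4.18$ dB for each resource unit \emph{added} per dimension.

\subsection{Related work}
Function computation from received energy goes back at least to \cite{GS}. The convex-hull encoding of \cite{Mic} is adapted from the quantizers of \cite{vq}. Later papers treat external interference \cite{MicIR} and power control \cite{DCL}. The closest study of code design is by Dahl, Chen and Larsson \cite{Dahl}. They compute the variance of affine and piecewise-affine scalar maps for an access point that estimates a sum, and find the best affine map for uniform data. Digit expansions are sent by energy in \cite{SY}. In these two papers the decoder does not adapt to a state held by the receiver, which is the source of the gain obtained here. We know of no earlier lower bound on the noise at consensus that covers all unbiased codes.

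The $\mathcal O(1/\sqrt k)$ behavior of DGD with persistent consensus noise also appears in \cite{QDGD,MicB}. Methods that keep extra state and communicate differences \cite{Saha} lie outside our model. On orthogonal digital links, a receiver can use its own state as side information through modulo quantization \cite{Moniqua,WZ}. Those decoders act nonlinearly on each message, so they do not apply to a superposition with unknown gains.

We borrow several tools. Iterated tent maps serve as analog codes in \cite{CW}, and Ben-Tal and Nemirovski \cite{BN} use repeated folding to approximate a disc exponentially well with few inequalities. Describing the points of a polytope by their slacks follows Yannakakis \cite{Yan}. We also use McMullen's upper bound theorem \cite{McM,Zie}, Kashin representations \cite{Kas,LV}, linear hashing \cite{CWeg}, the covering of a group by random subset sums \cite{ER}, and a vertex argument in the style of \cite{BP}.

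\subsection{Notation and Organization of the paper}
$\Vert\cdot\Vert$ is the Euclidean norm, $\odot$ the entry-wise product, and $(a)^+=\max\{a,0\}$. For a random vector, $\var(\mathbf a)=\E\Vert\mathbf a-\E\mathbf a\Vert^2$. Throughout, $\varphi=(1+\sqrt5)/2$ and $\beta=Q/d$.

Sec.~\ref{model} gives the model. Sec.~\ref{law} states the golden-ratio law and constructs the codes. Sec.~\ref{convergence} analyzes convergence, and Sec.~\ref{concl} concludes. The longer proofs are in the Appendix.

\section{System Model and Unbiased Codes}\label{model}
\subsection{Energy-based encoding and received signal}
Let $\mathcal W=\{\w\in\R^d:\Vert\w\Vert\le r\}$. An \emph{encoder} is a map $\p:\mathcal W\to\R_+^Q$ with $\sum_qp_q(\w)\le1$, the same at all nodes and in all frames. A node in state $\w$ sends energy $EQ\,p_q(\w)$ on resource unit $q$, so its average energy per unit is at most $E$.

\begin{assumption}\label{chan}
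The channel coefficients at a receiver are circularly symmetric complex Gaussian, independent across transmitters, resource units and frames, and unknown to the nodes. The average gain of a link is the same on all units and in all frames. The receiver noise is i.i.d.\ $\mathcal{CN}(0,N_0)$ with $N_0>0$.
\end{assumption}

Suppose that a receiver hears transmitters with average gains $\Lambda_j\ge0$ and states $\w_j$. Whatever the transmit phases, its samples $y_1,\dots,y_Q$ are independent, and
\begin{equation}\label{y}
y_q\sim\mathcal{CN}(0,s_q),\qquad s_q=N_0+EQ\sum_j\Lambda_j\,p_q(\w_j).
\end{equation}

\subsection{Disagreement signal estimation and noise floor}
\begin{defi}[Unbiased code]
A code consists of an encoder and a decoder $\hat{\mathbf d}(\mathbf y,\w)\in\R^d$, where $\w$ is the receiver's state. It is \emph{unbiased} if $\E[\hat{\mathbf d}(\mathbf y,\w)]=\sum_j\Lambda_j(\w_j-\w)$ for all finite sets of transmitters, all gains, and all states.
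\end{defi}

\begin{defi}[Noise floor]
Fix a total gain $\Lambda=\sum_j\Lambda_j>0$ and let $\snr=\Lambda E/N_0$. The \emph{noise floor} of a code is
\[
\sigma=\sup_{\w\in\mathcal W}\frac{\sqrt{\var(\hat{\mathbf d}(\mathbf y,\w))}}{\Lambda r},\qquad\text{evaluated with }\w_j=\w\text{ for all }j.
\]
\end{defi}

We call a code \emph{linear} if $\hat{\mathbf d}=\frac1{EQ}\sum_q(|y_q|^2-N_0)\,\vv_q(\w)$ for some vectors $\vv_q(\w)\in\R^d$. A linear code is unbiased exactly when
\begin{equation}\label{unb}
\sum_qp_q(\w')\,\vv_q(\w)=\w'-\w\qquad\forall\,\w,\w'\in\mathcal W.
\end{equation}
Since $|y_q|^2$ has variance $s_q^2$,
\begin{equation}\label{variance}
\var(\hat{\mathbf d})=\sum_q\Big(\sum_j\Lambda_jp_q(\w_j)+\frac{N_0}{EQ}\Big)^2\Vert\vv_q(\w)\Vert^2.
\end{equation}
We measure the effects of fading and of receiver noise by
\[
\Vf(\w,\w')=\sum_qp_q(\w')^2\Vert\vv_q(\w)\Vert^2,\qquad\Vn(\w)=\sum_q\Vert\vv_q(\w)\Vert^2 .
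\]
At consensus, \eqref{variance} gives
\begin{equation}\label{split}
\Vf(\w,\w)+\frac{\Vn(\w)}{(Q\,\snr)^2}\ \le\ \frac{\var(\hat{\mathbf d})}{\Lambda^2}\ \le\ 2\Vf(\w,\w)+\frac{2\Vn(\w)}{(Q\,\snr)^2}.
\end{equation}
A Cram\'er--Rao argument shows that nonlinear decoders do not help.

\begin{lemma}\label{lin}
For every unbiased code with finite noise floor, there is a linear unbiased code with the same encoder and no larger noise floor.
\end{lemma}
\begin{proof}
Fix $\w$ and take expectations at consensus. The variables $\xi_q=|y_q|^2/s_q-1$ have mean zero and are orthonormal. Set $\vv_q(\w)=(EQ/s_q)\,\E[\xi_q\hat{\mathbf d}]$. By Bessel's inequality, $\var(\hat{\mathbf d})$ is at least the right side of \eqref{variance}.

Now add a transmitter with state $\w'$ and gain $t\downarrow0$. By \eqref{y}, the likelihood ratio of the new law of $\mathbf y$ to the old one is
\[
1+t\sum_q\frac{EQ\,p_q(\w')}{s_q}\,\xi_q+\mathcal O(t^2)
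\]
in mean square. Indeed, for small $t$ its second derivative in $t$ is dominated by a multiple of the square-integrable function $\exp(\sum_q|y_q|^2/(4s_q))$. The mean of $\hat{\mathbf d}$ therefore changes by $t\sum_qp_q(\w')\vv_q(\w)+\mathcal O(t^2)$. By unbiasedness it changes by $t(\w'-\w)$, which proves \eqref{unb}.
\end{proof}

\subsection{Convex-hull codes}
The codes of \cite{Mic} assign a codeword $\z_q$ to each unit, with repetitions allowed. They choose $\p(\w)$ so that $\sum_qp_q(\w)=1$ and $\sum_qp_q(\w)\z_q=\w$, and they decode with $\vv_q(\w)=\z_q-\w$. We call them \emph{convex-hull codes}. The one used in the experiments of \cite{Mic}, called CP0, puts weight $(\pm[\w]_c)^+/(\sqrt d\,r)$ on the codeword $\pm\sqrt d\,r\,\mathbf e_c$ and the remaining weight on $\mathbf 0$.

\begin{lemma}\label{hull}
(a) If $d\ge4$, every convex-hull code has $\sigma^2\ge2(d-3)/Q$.

(b) If $2d+1$ divides $Q$, CP0 with equal repetition has $\Vf(\w,\w)\le(2d+1)^2r^2/(dQ)$ for all $\w$.

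(c) Every linear unbiased code has $\Vf(\mathbf 0,\w')\ge2dr^2/Q$ for some $\w'$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

By (a) and (b), a better codebook alone gains at most a factor $2+\mathcal O(1/d)$ at high SNR. By (c), a variance bound that is uniform over all states, such as \cite[Lemma 2]{Mic}, cannot decay faster than $d/Q$ for any linear code. A substantial gain therefore needs a different decoder and an analysis that uses the closeness of the states.

\section{The Golden-Ratio Law}\label{law}
\subsection{Main results}
\begin{theorem}\label{conv}
Under Assumption~\ref{chan}, for all $d$, $Q$ and $\snr$, every unbiased code satisfies
\[
\sigma\ \ge\ \max\Big\{\frac{\varphi^{-\beta}}{220\,\beta^2},\ \frac1{2\beta\,\snr}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}\label{ach}
For every $\theta\in(1,\varphi)$ there is a constant $C_\theta$ with the following property. For all $d\ge1$ and $Q\ge3d$, there is a linear unbiased code such that, for all $\w,\w'\in\mathcal W$,
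\begin{equation}\label{achb}
\Vf(\w,\w')\le C_\theta\big(\Vert\w'-\w\Vert^2+r^2\theta^{-2\beta}\big),\qquad\Vn(\w)\le C_\theta\,d^2r^2 .
\end{equation}
In particular, under Assumption~\ref{chan}, it has $\sigma\le\sqrt{2C_\theta}\,\big(\theta^{-\beta}+1/(\beta\,\snr)\big)$ at every SNR.
\end{theorem}

Theorem~\ref{ach} is proved in Sec.~\ref{folding}. Neither theorem has a constant that depends on $d$, and the code does not depend on the SNR.

The golden ratio arises as follows. Fading multiplies the transmitted energy, so it does no harm on a unit that is silent. A receiver would therefore like to use only the units that are silent in its own state. The nonnegative vectors in the span of the encoder's outputs, once normalized, form a polytope with at most $Q$ facets. The silent units suffice at the vertices of this polytope, so a low floor requires many vertices. The largest possible number of vertices, over all dimensions of the polytope, grows at the exponential rate of the Fibonacci numbers. The decoder $\z_q-\w$ ignores any linear relations among the energy levels, and so treats the polytope as a simplex with only $Q$ vertices.

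\begin{remark}
Theorem~\ref{conv} does not cover fading that is correlated across units, or codes that are unbiased only on average over a shared random seed. The latter exclusion is necessary. With a fresh shared dither, nodes in the same state can round to the same corner of a cube, and the fading term vanishes at exact consensus.
\end{remark}

\subsection{Folding codes}\label{folding}
The construction repeatedly stretches an interval by a factor $T$ and folds it back. Let $\tau(y)=\mathrm{dist}(y,2\mathbb Z)\in[0,1]$. For an integer $n$, define
\[
\Delta_n(y)=\begin{cases}y-n-\tau(y),&n\text{ even},\\ y-(n+1)+\tau(y),&n\text{ odd}.\end{cases}
\]
This is the error made by unfolding $\tau(y)$ as if $y$ lay in $[n,n+1]$. It vanishes on that interval.

\begin{defi}[Folder]
Let $T\ge2$ be an integer. An \emph{$(m,T)$-folder} is a list of Lipschitz functions $b_1,\dots,b_m:[0,T]\to[0,1]$ with the following property. For each $n\in\{0,\dots,T-1\}$, we have $\Delta_n=\sum_ac_{na}b_a$ on $[0,T]$, where $c_{na}\neq0$ only if $b_a$ vanishes on $[n,n+1]$.
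\end{defi}

\begin{example}\label{tent}
The functions $b_1(y)=(y-1)^+$ and $b_2(y)=(1-y)^+$ form a $(2,2)$-folder, since $\Delta_0=2b_1$ and $\Delta_1=-2b_2$. The resulting code sends positive and negative parts, as CP0 does, then folds and repeats.
\end{example}

Three lemmas, proved in Appendix C, give the construction. The first turns a folder into a scalar code with $J$ levels.

\begin{lemma}\label{scalar}
For every $(m,T)$-folder there is a constant $C$ with the following property. For every integer $J\ge0$, there are functions $p_q:[0,1]\to\R_+$ and $v_q:[0,1]\to\R$, $q=1,\dots,mJ+2$, such that for all $x,x'\in[0,1]$,
\begin{gather*}
\sum_qp_q(x')\le1,\qquad\sum_qp_q(x')v_q(x)=x'-x,\qquad\sum_qv_q(x)^2\le C,\\
\sum_qp_q(x')^2v_q(x)^2\le C(x'-x)^2+T^{-2J}.
\end{gather*}
\end{lemma}

Each resource unit thus gains a factor $T^{1/m}$ in standard deviation, which is $\sqrt2$ in Example~\ref{tent}. The second lemma raises this factor towards its limit.

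\begin{lemma}\label{golden}
For every $\theta\in(1,\varphi)$ there is an $(m,T)$-folder with $T^{1/m}>\theta$.
\end{lemma}

The third is a Lipschitz form of Kashin's representation. It reduces the ball to scalars without losing a factor of $d$.

\begin{lemma}\label{kashin}
For every $\epsilon\in(0,1/2]$ there is a constant $K$ with the following property. For every $d$, there are $D\le(1+\epsilon)d$, a matrix $\mathbf F\in\R^{d\times D}$ with orthonormal rows, and a $K$-Lipschitz map $\mathbf a$ from the unit ball of $\R^d$ to $[-K/\sqrt D,K/\sqrt D]^D$, such that $\mathbf F\mathbf a(\w)=\w$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ach}]
By scaling, let $r=1$. Choose a folder and $\epsilon\le1/2$ with $T^{1/(m(1+\epsilon))}\ge\theta$, and apply Lemma~\ref{kashin}. Since $Q\ge3d\ge2D$, the integer $J=\lfloor(Q/D-2)/m\rfloor$ is nonnegative, and $T^{-J}\le T^{1+2/m}\theta^{-\beta}$.

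Let $\mathbf f_c$ be the columns of $\mathbf F$, so that $\Vert\mathbf f_c\Vert\le1$. Put $x_c(\w)=\frac12+\frac{\sqrt D}{2K}a_c(\w)\in[0,1]$. Give each $c$ its own $mJ+2$ units, leave any other units unused, and set
\[
p_{c,q}(\w)=\frac1D\,p_q(x_c(\w)),\qquad\vv_{c,q}(\w)=2K\sqrt D\,v_q(x_c(\w))\,\mathbf f_c .
\]
The energy fractions add to at most one, and
\[
\sum_{c,q}p_{c,q}(\w')\vv_{c,q}(\w)=\sum_c\big(a_c(\w')-a_c(\w)\big)\mathbf f_c=\w'-\w .
\]
By Lemma~\ref{scalar},
\[
\Vf(\w,\w')\le C\Vert\mathbf a(\w')-\mathbf a(\w)\Vert^2+4K^2T^{-2J},\qquad\Vn(\w)\le4K^2CD^2 .
\]
Since $\mathbf a$ is $K$-Lipschitz, this proves \eqref{achb}. The bound on $\sigma$ follows from \eqref{split}.
\end{proof}

\section{Convergence Analysis}\label{convergence}
\subsection{Assumptions and Definitions}
We keep the half-duplex rule of \cite{Mic}. In each frame, node $i$ independently transmits ($\chi_i=1$) with probability $p_{\rm tx}\in(0,1)$ and otherwise listens ($\chi_i=0$). Starting from any state in $\mathcal W$, it runs \eqref{dgd} with
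\begin{equation}\label{dtilde}
\tilde{\mathbf d}_i=\frac{1-\chi_i}{p_{\rm tx}(1-p_{\rm tx})}\,\hat{\mathbf d}(\mathbf y_i,\w_i).
\end{equation}

\begin{assumption}\label{opt}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\w^*$ is in the interior of $\mathcal W$. Given the past, $\mathbf g_i$ is an unbiased estimate of $\nabla f_i(\w_i)$ with uniformly bounded variance. The gains satisfy $\Lambda_{ij}=\Lambda_{ji}$, and the positive gains form a connected graph.
\end{assumption}

In this section, $\Lambda^*=\max_i\sum_{j\ne i}\Lambda_{ij}$, $\snr=\Lambda^*E/N_0$, and $\bar\sigma=\theta^{-\beta}+1/(\beta\,\snr)$.

\subsection{Main convergence result}
\begin{theorem}\label{rate}
Let Assumptions~\ref{chan} and~\ref{opt} hold and fix $\theta\in(1,\varphi)$. There are constants $\bar\gamma$, $k_0$ and $C$, independent of $Q$, $E$ and $N_0$, with the following property. Suppose that $\beta\ge3$ and $\beta\,\snr\ge1$. Use the code of Theorem~\ref{ach} and the stepsizes
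\[
\eta_k=\frac4{\mu(k+k_0)},\qquad\gamma_k=\bar\gamma\min\big\{(k+k_0)^{-1/2},\ \bar\sigma^{-1/2}(k+k_0)^{-3/4}\big\}.
\]
Then, for all $k\ge1$,
\[
\E\Big[\frac1N\sum_i\Vert\w_{ik}-\w^*\Vert^2\Big]\le C\Big(\frac1k+\frac{\bar\sigma}{\sqrt k}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The bound follows the centralized rate $1/k$ for about $\bar\sigma^{-2}$ iterations. At sufficiently high SNR, this number is exponential in the frame length per dimension.

Now fix the problem, the network and the SNR, and allow $U$ resource units in total. For large $U$, taking $Q=\lceil U^{1/3}\rceil$ and $k=\lfloor U/Q\rfloor$ gives $\bar\sigma=\mathcal O(U^{-1/3})$ and an error of $\mathcal O(U^{-2/3})$. The guarantee of \cite{Mic} is $\mathcal O(U^{-1/2})$ under the same energy constraint. The gain has a cost in peak power, since a folding code allots most of its energy budget to its first few levels.

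\section{Conclusions}\label{concl}
For fixed unbiased codes under independent Rayleigh fading, the lowest noise floor of non-coherent over-the-air consensus has two parts. The part due to fading decays exponentially in $Q/d$, with base exactly $\varphi$. The part due to receiver noise is of order $d/(Q\,\snr)$. For $d\ge4$, convex-hull codes stay at order $\sqrt{d/Q}$ or above.

Some questions remain. The constant $C_\theta$ grows as $\theta\to\varphi$, and the folders of Lemma~\ref{golden} come from a probabilistic argument, so small explicit folders that beat Example~\ref{tent} would be useful. The factor that multiplies $\varphi^{-\beta}$ is determined only to be subexponential in $\beta$. Finally, our lower bounds concern the noise floor, and we do not claim that the rate $U^{-2/3}$ is optimal.

\section*{Appendix A: Proof of Lemma~\ref{hull}}
(a) Let $\boldsymbol\omega$ be uniform on the unit sphere and $\w=r\boldsymbol\omega$. For $\z_q\ne\mathbf 0$, let $t_q=\z_q^\top\boldsymbol\omega/\Vert\z_q\Vert$. The component of $\z_q-\w$ orthogonal to $\boldsymbol\omega$ gives $\Vert\z_q-\w\Vert^2\ge\Vert\z_q\Vert^2(1-t_q^2)$. Summing over these $q$ and using Cauchy--Schwarz,
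\[
r^2=\Big(\sum_qp_q(\w)\Vert\z_q\Vert t_q\Big)^2\le\Vf(\w,\w)\sum_q\frac{((t_q)^+)^2}{1-t_q^2}.
\]
Each $t_q$ is symmetric, and $t_q^2$ has the Beta$(\frac12,\frac{d-1}2)$ law. Each term of the last sum thus has mean $1/(2(d-3))$. For some $\boldsymbol\omega$, the sum is at most $Q/(2(d-3))$, and \eqref{split} proves the claim.

(b) Each codeword has $Q/(2d+1)$ units. A nonzero codeword $\z$ has positive weight only if $\z^\top\w>0$, and then $\Vert\z-\w\Vert^2\le(d+1)r^2$. The squares of these weights add to at most $1/d$. Adding the zero codeword gives $\Vf(\w,\w)\le\frac{2d+1}Q(\frac{d+1}d+1)r^2$.

(c) Repeat (a) with $\w'=r\boldsymbol\omega$ and $\vv_q(\mathbf 0)$ in place of $\z_q$. By \eqref{unb}, $r^2\le\Vf(\mathbf 0,\w')\sum_q((t_q)^+)^2$, and each term has mean $1/(2d)$. \qed

\section*{Appendix B: Proof of Theorem~\ref{conv}}
By Lemma~\ref{lin} we may assume that the code is linear, and by scaling that $r=1$. We bound the two terms on the left of \eqref{split} separately.

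We use the \emph{upper bound theorem} \cite{McM}, \cite[Ch.~8]{Zie}. An $n$-dimensional polytope with $m$ facets has no more $j$-dimensional faces than the polar of the cyclic $n$-polytope with $m$ vertices. This polar is simple, and its number of vertices is
\begin{equation}\label{ubt}
\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{m-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}.
\end{equation}
The Fibonacci numbers satisfy
\begin{equation}\label{fib}
\varphi^{m-1}\le\sum_i\binom{m-i}i\le\varphi^m .
\end{equation}
Hence \eqref{ubt} is at most $\varphi^m+\varphi^{m-1}=\varphi^{m+1}$. Each vertex of a simple $n$-polytope lies in $\binom nj$ faces of dimension $j$. So a polytope with at most $Q$ facets has at most $\binom Qj\varphi^{Q+1}$ faces of dimension $j$.

\subsection*{B.I: The cone of a code}
Let $\mathcal L=\mathrm{span}\{\p(\w'):\w'\in\mathcal W\}$ and $\mathcal C=\mathcal L\cap\R_+^Q$. Let $\mathbf V(\w)$ be the matrix with columns $\vv_q(\w)$, and define $\lambda(\uu)=\mathbf e_1^\top(\mathbf V(\mathbf 0)-\mathbf V(\mathbf e_1))\uu$. By \eqref{unb}, $\lambda(\p(\w'))=1$ for every $\w'$, and
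\begin{equation}\label{proj}
\mathbf V(\w)\uu=\mathbf V(\mathbf 0)\uu-\lambda(\uu)\,\w\qquad\forall\,\uu\in\mathcal L,\ \w\in\mathcal W,
\end{equation}
because both sides are linear in $\uu$ and agree at every $\p(\w')$. The map $(\mathbf V(\mathbf 0),\lambda)$ sends $\mathcal L$ onto $\R^{d+1}$, so $\beta>1$.

To each face $\Phi$ of $\mathcal C$, associate the affine subspace
\[
\mathcal A_\Phi=\{\mathbf V(\mathbf 0)\uu:\ \uu\in\mathrm{span}\,\Phi,\ \lambda(\uu)=1\}\subseteq\R^d .
\]
It is empty or has dimension at most $\dim\Phi-1$. The $(j+1)$-dimensional faces of $\mathcal C$ correspond to the $j$-dimensional faces of the polytope $\mathcal C\cap\{\sum_qu_q=1\}$, which has at most $Q$ facets.

\subsection*{B.II: Rounding to a low-dimensional face}
\begin{lemma}\label{round}
Let $0\le\kappa<Q$ be an integer and $\varepsilon>0$. If $\Vf(\w,\w)\le\varepsilon^2$, then $\mathcal C$ has a face $\Phi$ with $1\le\dim\Phi\le2\kappa+1$ and $\mathrm{dist}(\w,\mathcal A_\Phi)\le\sqrt2\,\varepsilon Q/(\kappa+1)$.
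\end{lemma}
\begin{proof}
Write $\p=\p(\w)$ and let $S$ be its support. Let $\mathbf M$ be the matrix with columns $p_q\vv_q(\w)$, $q\in S$. Its Frobenius norm is at most $\varepsilon$, and $\mathbf M\mathbf 1=\mathbf 0$ by \eqref{unb}. Let $\mathcal H$ be the span of its right singular vectors whose squared singular values exceed $\varepsilon^2/(\kappa+1)$. Then $\dim\mathcal H\le\kappa$ and $\mathbf 1\perp\mathcal H$.

Put $X=2Q/(\kappa+1)$. Identifying $\R^S$ with the vectors supported on $S$, consider the polytope
\[
\mathcal X=\Big\{\x\in\R^S:\ \p\odot\x\in\mathcal L,\ \ \x\perp\mathcal H,\ \ 0\le x_q\le X,\ \ \sum_qx_q\le Q\Big\}.
\]
It contains $\mathbf 1$. Choose a vertex $\x$ that maximizes $\lambda(\p\odot\x)$, and let $\uu=\p\odot\x$. Then $\lambda(\uu)\ge1$. At most $\lfloor(\kappa+1)/2\rfloor\le\kappa$ entries of $\x$ equal $X$.

Let $\Phi$ be the face of $\mathcal C$ formed by the vectors whose support lies in that of $\uu$. Suppose that $\dim\Phi>2\kappa+1$. Then there is a nonzero $\boldsymbol\xi\in\R^S$ with $\p\odot\boldsymbol\xi\in\mathrm{span}\,\Phi$ that is orthogonal to $\mathcal H$, sums to zero, and vanishes wherever $x_q=X$. For small $t$, both points $\x\pm t\boldsymbol\xi$ lie in $\mathcal X$, which contradicts the choice of a vertex. Hence $\dim\Phi\le2\kappa+1$.

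Finally, $\Vert\x\Vert^2\le XQ$ and $\x\perp\mathcal H$. By \eqref{proj},
\[
\Big\Vert\frac{\mathbf V(\mathbf 0)\uu}{\lambda(\uu)}-\w\Big\Vert=\frac{\Vert\mathbf M\x\Vert}{\lambda(\uu)}\le\varepsilon\sqrt{\frac{XQ}{\kappa+1}}=\frac{\sqrt2\,\varepsilon Q}{\kappa+1}.\qedhere
\]
\end{proof}

\subsection*{B.III: The fading term}
Suppose that $\Vf(\w,\w)\le\varepsilon^2$ for all $\w$, and take $\kappa=\lfloor d/(4\beta)\rfloor$. By Lemma~\ref{round}, every point of $\mathcal W$ is within $\delta=4\sqrt2\,\beta^2\varepsilon$ of one of at most
\[
\varphi^{Q+1}\sum_{j\le2\kappa}\binom Qj\le\varphi^{Q+1}(2e\beta^2)^{d/(2\beta)}\le\varphi^{Q+1}e^d
\]
affine subspaces of dimension at most $2\kappa$. Here we used $\sum_{j\le a}\binom Qj\le(eQ/a)^a$ with $a=d/(2\beta)$, and $\ln(2e\beta^2)\le2\beta$.

The part of $\mathcal W$ within $\delta$ of such a subspace lies in the product of a $2\kappa$-dimensional unit ball and a $(d-2\kappa)$-dimensional ball of radius $\delta$. A product of two unit balls fits in a ball of radius $\sqrt2$. So this part has volume at most $2^{d/2}\delta^{d-2\kappa}\,\mathrm{vol}(\mathcal W)$.

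Since $2\kappa\le d/(2\beta)$, the integer $d'=d-2\kappa$ satisfies $d'\ge1$, $d\le2d'$ and $Q\le(\beta+1)d'$. Comparing volumes,
\[
1\le\varphi^{Q+1}e^d\,2^{d/2}\delta^{d'}\le\big(2e^2\varphi^{\beta+2}\delta\big)^{d'}\le\big(220\,\beta^2\varphi^\beta\varepsilon\big)^{d'} .
\]
By \eqref{split}, every $\varepsilon>\sigma$ is admissible. This proves the first bound.

\subsection*{B.IV: The receiver noise term}
Write $\vv_q=\vv_q(\mathbf 0)$, and now let $\kappa=\lfloor d/2\rfloor$. The matrix $\sum_q\vv_q\vv_q^\top$ has trace $\Vn(\mathbf 0)$. On the span $\mathcal S$ of the eigenvectors of its $d-\kappa$ smallest eigenvalues, we thus have $\sum_q(\vv_q^\top\x)^2\le\Vn(\mathbf 0)\Vert\x\Vert^2/(\kappa+1)$.

If $\x\neq\mathbf 0$ and $\vv_q^\top\x\le1$ for all $q$, then \eqref{unb} with $\w'=\x/\Vert\x\Vert$ gives $\Vert\x\Vert\le\sum_qp_q(\w')\le1$. So $\{\x\in\mathcal S:\vv_q^\top\x\le1\ \forall q\}$ is a polytope inside the unit ball. At any of its vertices, at least $d-\kappa$ constraints are tight. Therefore $\Vn(\mathbf 0)\ge(d-\kappa)(\kappa+1)\ge d^2/4$, and \eqref{split} gives the second bound. \qed

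\section*{Appendix C: Construction of Folding Codes}
\subsection*{C.I: Proof of Lemma~\ref{scalar}}
Let $x_0=x$, and for $l=1,\dots,J$ define
\[
y_l=Tx_{l-1},\qquad x_l=\tau(y_l),\qquad n_l=\min\{\lfloor y_l\rfloor,T-1\},\qquad\varsigma_l=(-1)^{n_1+\dots+n_l},
\]
with $\varsigma_0=1$. Define $x_l'$ and $y_l'$ from $x'$ in the same way. Since $\Delta_{n_l}(y_l)=0$,
\[
T(x_{l-1}'-x_{l-1})=\Delta_{n_l}(y_l')+(-1)^{n_l}(x_l'-x_l).
\]
Iterating this identity gives
\begin{equation}\label{tele}
x'-x=\sum_{l=1}^J\varsigma_{l-1}T^{-l}\sum_ac_{n_la}\,b_a(y_l')+\varsigma_JT^{-J}\big[(1-x_J)\,x_J'-x_J\,(1-x_J')\big].
\end{equation}
For each level $l$ and each $a\le m$, use one unit with
\[
p_{l,a}(x')=\frac{b_a(y_l')}{m\,l(l+1)},\qquad v_{l,a}(x)=m\,l(l+1)\,\varsigma_{l-1}T^{-l}c_{n_la}.
\]
The last two units carry $x_J'/(J+1)$ and $(1-x_J')/(J+1)$. Their decoding coefficients are $(J+1)\varsigma_JT^{-J}(1-x_J)$ and $-(J+1)\varsigma_JT^{-J}x_J$.

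The energy fractions add to at most $\sum_{l\le J}\frac1{l(l+1)}+\frac1{J+1}=1$. The second claim is \eqref{tele}. The third holds because $\sum_ll^4T^{-2l}<\infty$.

For the last claim, let $\delta=|x'-x|$. The last two units contribute at most $T^{-2J}$. Level $l$ contributes
\[
R_l=T^{-2l}\sum_ac_{n_la}^2\,b_a(y_l')^2,
\]
which is zero if $y_l'\in[n_l,n_l+1]$. Each $b_a$ with $c_{n_la}\ne0$ is bounded, Lipschitz and zero at $y_l$, and $|y_l'-y_l|\le T^l\delta$. Hence $R_l\le C_0\min\{\delta^2,T^{-2l}\}$, where $C_0$ depends only on the folder. The levels with $T^l\delta\ge1$ thus contribute at most $\frac43C_0\delta^2$ in total.

It remains to show that at most one level with $T^l\delta<1$ has $R_l\neq0$. Suppose that $R_{l_0}\ne0$. Then an integer lies between $y_{l_0}$ and $y_{l_0}'$, and both are within $T^{l_0}\delta$ of it. The map $y\mapsto T\tau(y)$ is $T$-Lipschitz and sends integers into $\{0,T\}$. So for every $l>l_0$, both $y_l$ and $y_l'$ are within $T^l\delta$ of the same endpoint of $[0,T]$. If $T^l\delta<1$, both lie in $[0,1)$ or both lie in $(T-1,T]$, and then $R_l=0$. \qed

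\subsection*{C.II: Proof of Lemma~\ref{golden}}
Fix $\theta_0\in(\theta,\varphi)$. We first build a \emph{register}: a group of units that carries a real number and can be read from silent units whenever that number is an integer. We then combine registers into a counter that can be read at all times.

\emph{Step 1: a polytope whose vertices count.} We claim that there are arbitrarily large integers $m_0$ and $P\ge\theta_0^{m_0}$, a full-dimensional polytope with $m_0$ facets, and an affine function $h$ that takes each value $0,\dots,P-1$ at some vertex.

By \eqref{ubt} in even dimensions and by \eqref{fib}, some polar of a cyclic polytope has $m_1$ facets and $V>\theta_0^{m_1}$ vertices. Cyclic polytopes have rational realizations, so we may realize this polar as $\mathcal P\subset\R^{n_1}$ with integer vertices. Let $\Gamma$ be an integer that bounds their coordinates in absolute value. The product $\mathcal P^t$ has $tm_1$ facets and $V^t$ vertices. By Bertrand's postulate, there is a prime $P\in[V^t/2,V^t]$. For large $t$ we have $P>2\Gamma$, so the vertices are distinct modulo $P$.

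Draw $\mathbf g$ uniformly from $\{0,\dots,P-1\}^{tn_1}$ and let $h(\x)=\mathbf g^\top\x$. Two distinct vertices have the same value of $h$ modulo $P$ with probability $1/P$. So for some $\mathbf g$, at most $V^t+V^{2t}/P\le2V^{2t}/P$ ordered pairs of vertices have the same residue. By Cauchy--Schwarz, the vertices then attain at least $P/2$ residues.

If a set $\mathcal R$ misses a fraction $\alpha$ of the residues, then $\mathcal R\cup(\mathcal R+z)$ misses a fraction $\alpha^2$ on average over $z\in\{0,\dots,P-1\}$. This enlargement is obtained by multiplying the polytope by $[0,1]$ and adding $z$ times the new coordinate to $h$. It costs two facets. After $t_1=\lceil\log_2\log_2P\rceil+1$ such steps, each with the best $z$, the missing fraction is below $1/P$. Every residue is then attained.

For each $a\in\{0,\dots,P-1\}$, some vertex now has value $a+jP$ with $|j|\le j_0=tn_1\Gamma+t_1+1$. Multiply by $t_2=\lceil\log_2(2j_0+1)\rceil$ more segments, with coefficients $P,2P,4P,\dots$ in $h$, and subtract $j_0P$ from $h$. The new coordinates can cancel $jP$, so the value $a$ itself is attained at a vertex. The number of facets is $m_0=tm_1+2t_1+2t_2=tm_1+\mathcal O(\log t)$. Thus $P^{1/m_0}\to V^{1/m_1}>\theta_0$ as $t\to\infty$, which proves the claim.

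\emph{Step 2: registers.} For each $a\in\{0,\dots,P-1\}$, choose a vertex at which $h=a$, and let $\uu(a)\in\R_+^{m_0}$ list the slacks of the facet inequalities there. Extend $\uu$ to $[0,P-1]$ by linear interpolation. The affine function $h-a$ vanishes at the chosen vertex, so it is a linear combination of the slacks of the facets through that vertex. Hence there is a vector $\mathbf c_a$, supported on the zero entries of $\uu(a)$, with
\begin{equation}\label{reg}
\mathbf c_a^\top\uu(g)=g-a\qquad\forall g\in[0,P-1].
\end{equation}

\emph{Step 3: a counter with a checksum.} Fix $I$ with $\theta_0^{I/(I+1)}>\theta$, and take $P$ so large that $B=\lfloor P/I\rfloor\ge2$. For an integer $0\le z<B^I$, let $a_0(z),\dots,a_{I-1}(z)$ be its base-$B$ digits, least significant first. Let $a_I(z)\le P-1$ be their sum. Put $T=2(B^I-1)$. At the integers $y\in[0,T]$, define
\[
g_i(y)=a_i(\lceil y/2\rceil)\quad(i<I),\qquad g_I(y)=a_I(\lfloor y/2\rfloor),
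\]
and interpolate linearly. The digits and the checksum thus change on alternate unit intervals.

If $j<I$ is the lowest position with $a_j(z)\ne B-1$, then $z=\Theta_j(a_{j+1}(z),\dots,a_I(z))$, where
\[
\Theta_j(a_{j+1},\dots,a_I)=B^j-1+B^j\Big(a_I-j(B-1)-\sum_{j<i<I}a_i\Big)+\sum_{j<i<I}B^ia_i .
\]
Each $\Theta_j$ is affine. Define
\[
\phi_j(y)=y-\tau(y)-2\Theta_j(g_{j+1}(y),\dots,g_I(y))\quad(j<I),\qquad\phi_I(y)=y+\tau(y)-2\sum_{i<I}B^ig_i(y).
\]
The folder consists of the entries of $\uu(g_i(y))$ and the functions $(\pm\phi_i(y))^+$, for $i=0,\dots,I$, scaled into $[0,1]$. These are $m=(I+1)(m_0+2)$ Lipschitz functions. There are two kinds of interval $[n,n+1]$ to check.
\begin{itemize}
\item Let $n=2z-1$. On this interval, $g_i=a_i(z)$ for all $i<I$, and $\phi_I=0$. On all of $[0,T]$,
\[
\Delta_n=\phi_I+2\sum_{i<I}B^i\big(g_i-a_i(z)\big).
\]
\item Let $n=2z$, so that $z\le B^I-2$, and let $j$ be as above. Adding one to $z$ leaves the digits above position $j$ unchanged. So on this interval, $g_i=a_i(z)$ for $j<i\le I$, and $\phi_j=0$. On all of $[0,T]$,
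\[
\Delta_n=\phi_j+2\big[\Theta_j(g_{j+1},\dots,g_I)-\Theta_j(a_{j+1}(z),\dots,a_I(z))\big],
\]
and the bracket is a linear combination of the functions $g_i-a_i(z)$ with $i>j$.
\end{itemize}
In both cases, \eqref{reg} and $\phi=(\phi)^+-(-\phi)^+$ express $\Delta_n$ through functions of the folder that vanish on $[n,n+1]$. Finally, as $t\to\infty$ in Step 1, $\liminf T^{1/m}\ge\theta_0^{I/(I+1)}>\theta$. \qed

\subsection*{C.III: Proof of Lemma~\ref{kashin}}
Kashin's theorem \cite{Kas} gives a constant $K_0$, depending only on $\epsilon$, such that for $D=\lceil(1+\epsilon/2)d\rceil$ some $\mathbf F\in\R^{d\times D}$ with orthonormal rows and columns $\mathbf f_c$ satisfies
\begin{equation}\label{kas}
\sum_c|\mathbf f_c^\top\z|\ge\sqrt D\,\Vert\z\Vert/K_0\qquad\forall\z\in\R^d .
\end{equation}
If $d\ge2/\epsilon$, then $D\le(1+\epsilon)d$. Otherwise take $D=d$ and $\mathbf F=\mathbf I$, and increase $K_0$ to at least $\sqrt{2/\epsilon}$.

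Let $H(\z)=\frac{2K_0}D\sum_c\sqrt{1+D(\mathbf f_c^\top\z)^2}$. This function is strictly convex, with $H(\z)\ge2\Vert\z\Vert$ and $H(\mathbf 0)=2K_0$. For $\Vert\w\Vert\le1$, the minimizer $\z(\w)$ of $H(\z)-\w^\top\z$ therefore has norm at most $2K_0$. Its optimality condition reads $\w=\mathbf F\mathbf a$, where
\[
a_c=\frac{2K_0\,\mathbf f_c^\top\z}{\sqrt{1+D(\mathbf f_c^\top\z)^2}} .
\]
We have $|a_c|\le2K_0/\sqrt D$, and $\mathbf a$ is a $2K_0$-Lipschitz function of $\z$.

It remains to show that $\z(\w)$ is Lipschitz. Let $\Vert\z\Vert\le2K_0$ and $\Vert\mathbf h\Vert=1$. At most $D/(4K_0^2)$ indices satisfy $D(\mathbf f_c^\top\z)^2>16K_0^4$, and they contribute at most $\sqrt D/(2K_0)$ to $\sum_c|\mathbf f_c^\top\mathbf h|$. By \eqref{kas} and Cauchy--Schwarz, the other indices contribute at least $1/(4K_0^2)$ to $\sum_c(\mathbf f_c^\top\mathbf h)^2$. Hence
\[
\mathbf h^\top\nabla^2H(\z)\,\mathbf h=2K_0\sum_c\frac{(\mathbf f_c^\top\mathbf h)^2}{(1+D(\mathbf f_c^\top\z)^2)^{3/2}}\ge\frac1{2K_0(1+16K_0^4)^{3/2}} .
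\]
So $H$ is strongly convex on the ball of radius $2K_0$, and $\z(\w)$ is Lipschitz with a constant that depends only on $K_0$. \qed

\section*{Appendix D: Proof of Theorem~\ref{rate}}
Stack the states into $\W_k\in\R^{Nd}$. Let $\W^*=\mathbf 1\otimes\w^*$ and $f(\W)=\sum_if_i(\w_i)$. Let $\mathbf L$ be the Kronecker product of the Laplacian of the gains with $\mathbf I_d$. Constants denoted $C$ may change from line to line, and do not depend on $k$, $Q$, $E$ or $N_0$.

\emph{Consensus noise.} Given the past, the stacked estimates \eqref{dtilde} have mean $-\mathbf L\W_k$. Condition further on the transmit decisions, and apply \eqref{variance}, Cauchy--Schwarz and \eqref{achb}. This gives
\[
\E\Vert\tilde{\mathbf d}_i\Vert^2\le\frac1{p_{\rm tx}^2(1-p_{\rm tx})}\Big[(1+2C_\theta)\Lambda^*\sum_{j\neq i}\Lambda_{ij}\Vert\w_j-\w_i\Vert^2+2C_\theta(\Lambda^*r\bar\sigma)^2\Big].
\]
So the total conditional variance is at most $A(\Vert\W_k-\W^*\Vert^2+\bar\sigma^2)$, with $A$ independent of $k$, $Q$, $E$ and $N_0$. Take $\bar\gamma=(2A)^{-1/2}$.

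\emph{Reference point.} Write $t=k+k_0$ and $\psi_t=\max\{1/t,\bar\sigma/\sqrt t\}$. Then
\begin{equation}\label{psi}
\frac{\eta_k}{\gamma_k}=\frac{4\sqrt{\psi_t}}{\mu\bar\gamma},\qquad\gamma_k^2\le\frac{\bar\gamma^2}t,\qquad\gamma_k^2\bar\sigma^2\le\frac{\bar\gamma^2\psi_t}t,\qquad\Big(1-\frac1t\Big)\psi_t\le\psi_{t+1}\le\psi_t .
\end{equation}
Since $\sum_i\nabla f_i(\w^*)=\mathbf 0$ and the graph is connected, there is a vector $\uu$ with $\mathbf L\uu=\nabla f(\W^*)$. Let $\hat\W_k=\W^*-(\eta_k/\gamma_k)\uu$, so that $\Vert\hat\W_k-\W^*\Vert^2\le C\psi_t$. As $\bar\sigma\le2$ and $\w^*$ is interior, we can choose $k_0$ independently of $\bar\sigma$ so that $\hat\W_k\in\mathcal W^N$ and $\eta_kL+\gamma_k\Vert\mathbf L\Vert\le1$ for all $k$.

The map $\Psi_k(\W)=\W-\gamma_k\mathbf L\W-\eta_k\nabla f(\W)$ is a unit gradient step on a $\mu\eta_k$-strongly convex, $1$-smooth function. It is therefore $(1-4/t)$-Lipschitz. Moreover, $\Psi_k(\hat\W_k)-\hat\W_k=\eta_k(\nabla f(\W^*)-\nabla f(\hat\W_k))$. By smoothness and \eqref{psi}, both this vector and $\hat\W_{k+1}-\hat\W_k$ have norm at most $C\sqrt{\psi_t}/t$. By convexity of the square,
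\[
\Vert\Psi_k(\W_k)-\hat\W_{k+1}\Vert^2\le\Big(1-\frac4t\Big)\Vert\W_k-\hat\W_k\Vert^2+\frac{C\psi_t}t .
\]

\emph{Recursion.} Let $e_k=\E\Vert\W_k-\hat\W_k\Vert^2$. The projection does not increase the distance to $\hat\W_{k+1}$, and both noise terms have conditional mean zero. Using \eqref{psi},
\[
e_{k+1}\le\Big(1-\frac4t\Big)e_k+\frac{C\psi_t}t+2\gamma_k^2A\big(2e_k+C\psi_t+\bar\sigma^2\big)+C\eta_k^2\le\Big(1-\frac2t\Big)e_k+\frac{C_1\psi_t}t
\]
for a constant $C_1$. Let $C_2=\max\{C_1,4Nr^2k_0\}$, so that $e_0\le C_2\psi_{k_0}$. If $e_k\le C_2\psi_t$, then $e_{k+1}\le C_2(1-1/t)\psi_t\le C_2\psi_{t+1}$. By induction,
\[
\E\Vert\W_k-\W^*\Vert^2\le C\psi_t\le C\Big(\frac1k+\frac{\bar\sigma}{\sqrt k}\Big),
\]
which proves the theorem. \qed

\begin{thebibliography}{99}
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, 2009.
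\bibitem{Mic} N. Michelusi, ``Non-coherent over-the-air decentralized gradient descent,'' \emph{IEEE Trans. Signal Process.}, vol. 72, 2024. arXiv:2211.10777.
\bibitem{GS} M. Goldenbaum and S. Sta\'nczak, ``Robust analog function computation via wireless multiple-access channels,'' \emph{IEEE Trans. Commun.}, vol. 61, no. 9, 2013.
\bibitem{vq} V. Gandikota, D. Kane, R. K. Maity, and A. Mazumdar, ``vqSGD: Vector quantized stochastic gradient descent,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 7, 2022.
\bibitem{MicIR} N. Michelusi, ``Interference-robust non-coherent over-the-air computation for decentralized optimization,'' arXiv:2602.12426, 2026.
\bibitem{DCL} Y. Deng, Z. Chen, and E. G. Larsson, ``Non-coherent over-the-air distributed consensus: Algorithm design and power control optimization,'' arXiv:2611.03378, 2026.
\bibitem{Dahl} M. Dahl, Z. Chen, and E. G. Larsson, ``A unified framework for unbiased non-coherent over-the-air computation,'' arXiv:2605.28453, 2026.
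\bibitem{SY} A. \c{S}ahin and R. Yang, ``Over-the-air computation over balanced numerals,'' in \emph{IEEE Globecom Workshops}, 2022.
\bibitem{QDGD} A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, ``An exact quantized decentralized gradient descent algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 19, 2019.
\bibitem{MicB} N. Michelusi, ``Decentralized gradient descent: Bottleneck regimes and budget complexity,'' arXiv:2607.12172, 2026.
\bibitem{Saha} R. Saha, S. Rini, M. Rao, and A. J. Goldsmith, ``Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 40, no. 2, 2022.
\bibitem{Moniqua} Y. Lu and C. De Sa, ``Moniqua: Modulo quantized communication in decentralized SGD,'' in \emph{ICML}, 2020.
\bibitem{WZ} P. Mayekar, A. T. Suresh, and H. Tyagi, ``Wyner--Ziv estimators: Efficient distributed mean estimation with side-information,'' in \emph{AISTATS}, 2021.
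\bibitem{CW} B. Chen and G. W. Wornell, ``Analog error-correcting codes based on chaotic dynamical systems,'' \emph{IEEE Trans. Commun.}, vol. 46, no. 7, 1998.
\bibitem{BN} A. Ben-Tal and A. Nemirovski, ``On polyhedral approximations of the second-order cone,'' \emph{Math. Oper. Res.}, vol. 26, no. 2, 2001.
\bibitem{Yan} M. Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J. Comput. Syst. Sci.}, vol. 43, no. 3, 1991.
\bibitem{McM} P. McMullen, ``The maximum numbers of faces of a convex polytope,'' \emph{Mathematika}, vol. 17, 1970.
\bibitem{Zie} G. M. Ziegler, \emph{Lectures on Polytopes}. Springer, 1995.
\bibitem{Kas} B. S. Kashin, ``Diameters of some finite-dimensional sets and classes of smooth functions,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, 1977.
\bibitem{LV} Y. Lyubarskii and R. Vershynin, ``Uncertainty principles and vector quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.
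\bibitem{CWeg} J. L. Carter and M. N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol. 18, no. 2, 1979.
\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, ``Probabilistic methods in group theory,'' \emph{J. Analyse Math.}, vol. 14, 1965.
\bibitem{BP} K. M. Ball and M. Prodromou, ``A sharp combinatorial version of Vaaler's theorem,'' \emph{Bull. London Math. Soc.}, vol. 41, no. 5, 2009.
\end{thebibliography}

\end{document}
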